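# Statistical and Computational Limits of Additive Approximation in Spatial Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Additive spatial modal regression seeks the additive function that maximizes a modal criterion, but its one-dimensional rate has been established only when the conditional mode is itself additive. We determine what can be achieved without that assumption, for any fixed number $d\ge4$ of covariates and $s$-smooth models in a sufficiently large ball. The minimax regret is of order $n^{-s/(2s+1)}$. However, no polynomial-time estimator attains any polynomial rate uniformly unless NP = RP. Under the randomized exponential time hypothesis, the best worst-case regret in polynomial time is a power of $1/\log n$, with critical exponent exactly $s+1/2$. A multi-start backfitting algorithm attains every smaller exponent. The lower bounds hold for independent sites, uniform covariates and standard Gaussian errors. The upper bounds hold for polynomially $\beta$-mixing random fields whose conditional characteristic function decays exponentially.

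**Key words and phrases:** Additive approximation, backfitting, computational lower bound, minimax regret, modal regression, random field.

## 1. Introduction

Additive functions are used in spatial regression mainly as approximations, since there is seldom a reason for a response to depend additively on several covariates. For the conditional mean this causes no difficulty. The best additive approximation is a least squares projection, and it can be estimated at a one-dimensional rate whether or not the truth is additive (Stone, 1985; Mammen et al., 1999). Lu et al. (2007) proved this for mixing lattice data, using a backfitting algorithm that converges geometrically.

Modal regression (Yao and Li, 2014; Feng et al., 2020) targets the most likely response, and Wang and Yao extended it to random fields. Section S5 of their supplement defines the optimal additive approximation as the additive function $a$ that maximizes

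$$Q_h(a)=\mathbb E\left[\frac1h\,\phi\left(\frac{Y-a(\mathbf X)}{h}\right)\right],\qquad h\to0, \tag{1.1}$$

where $\phi$ is the standard normal density. They propose a backfitting version of the modal EM (MEM) algorithm, and in Section S1-2 they recommend multiple starts and tempering against local maxima. Their Theorems S1.1 and S1.2 give the rate $n^{-1/4}$ for an oracle estimator in an exactly additive model with twice differentiable components. This leaves open whether the approximation can be estimated without additivity, as it can for the mean.

We answer this question in terms of regret, that is, the shortfall in the modal criterion. For twice differentiable models with $d\ge4$, under the conditions of Subsection 2.1, the results are as follows.

- With unlimited computation, the minimax regret is of order $n^{-2/5}$, whatever the value of $d$.
- In polynomial time, regret $O((\log n)^{-\gamma})$ is attainable for $\gamma<5/2$. Under the randomized exponential time hypothesis, it is unattainable for $\gamma>5/2$.

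Under that hypothesis, therefore, no polynomial-time scheme of starting values, tempering or bandwidth selection extends the one-dimensional rate to the approximation problem. To our knowledge, neither rate was previously known. Familiar gaps between statistical and computational rates, such as that of Berthet and Rigollet (2013), involve a growing dimension. Here four covariates suffice.

The closest earlier hardness result that we know is due to Papadimitriou and Tsitsiklis (1986), who transferred NP-hardness from discrete to continuous team decision problems. Maximizing (1.1) is a team problem with one agent per covariate. Their reduction is free to choose the cost function, whereas in Gaussian regression the reward must have the form $\phi(a(\mathbf x)-m(\mathbf x))$ with $m$ smooth. Our main construction, in Lemmas 1–3, embeds an arbitrary bilinear sign optimization in a reward of this form.

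The remaining tools adapt known ideas. These are the cut norm (Frieze and Kannan, 1999) and its use in estimation (Klopp and Verzelen, 2019), exhaustive sampling (Arora et al., 1999), and Monte Carlo quadrature with control variates (Bakhvalov, 1959). We also use the random embedding of $\ell_2$ in $\ell_1$; see Bhattiprolu et al. (2019) for such embeddings in hardness proofs.

Section 2 states the conditions, the theorems and the algorithm. Section 3 concludes, and Section 4 contains the proofs.

## 2. Optimal Additive Modal Approximation

### 2.1 Setting and Conditions

Let $\{(Y_{\mathbf i},\mathbf X_{\mathbf i}):\mathbf i\in\mathbb Z^N\}$ be a strictly stationary field with values in $\mathbb R\times[0,1]^d$, observed on a rectangle $I_{\mathbf n}$ of $n\ge2$ sites. Write $p(\mathbf x,y)$ for the density of one observation. Fix positive integers $s$ and $L$. For $F\in C^s([0,1]^d)$, let $\|F\|_s$ be the largest supremum norm among its partial derivatives of order at most $s$.

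The class $\mathcal P$ consists of the fields that satisfy two conditions.

**C1.** The function $\Psi_\omega(\mathbf x)=\int e^{\mathrm i\omega y}p(\mathbf x,y)\,dy$ satisfies $\|\Psi_\omega\|_s\le Le^{-|\omega|/L}$ for all $\omega\in\mathbb R$.

**C2.** For disjoint finite sets $E,E'\subset\mathbb Z^N$, the $\beta$-mixing coefficient between the observations on $E$ and those on $E'$ is at most $L\min(|E|,|E'|)\operatorname{dist}(E,E')^{-5N/2}$.

For $L$ large, C1 covers location models with normal, finite normal mixture or Student $t$ errors, when the regression function and design density are in $C^s$. It needs no moments. It does ask for more smoothness in $y$ than Wang and Yao require, and C2 uses $\beta$-mixing in place of their strong mixing.

These restrictions matter only for the upper bounds. The lower bounds are proved in the subclass $\mathcal G\subset\mathcal P$ of fields with independent sites and

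$$Y_{\mathbf i}=m(\mathbf X_{\mathbf i})+\varepsilon_{\mathbf i},\qquad \mathbf X_{\mathbf i}\sim U[0,1]^d,\qquad \varepsilon_{\mathbf i}\sim\mathcal N(0,1),$$

where $\varepsilon_{\mathbf i}$ is independent of $\mathbf X_{\mathbf i}$, $m\in C^\infty$ and $\|m\|_s\le L$. They therefore apply to every model that contains $\mathcal G$.

We use the version of $p$ given by Fourier inversion. By C1, its derivatives of order at most $s$ in $\mathbf x$ and of any fixed order in $y$ are uniformly bounded. Hence (1.1) differs by $O(h^2)$, uniformly in $a$, from

$$Q(a)=\int p(\mathbf x,a(\mathbf x))\,d\mathbf x .$$

Let $\mathcal A$ be the set of functions $a(\mathbf x)=\sum_{\kappa=1}^d a_\kappa(x_\kappa)$ with measurable components bounded by $L$. The intercept is absorbed in the components. Since $Q$ is Lipschitz in $L^1$, requiring the components to be twice differentiable, as Wang and Yao do, would not change $\sup_{\mathcal A}Q$. The **regret** of an additive function is

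$$R(a)=\sup_{a'\in\mathcal A}Q(a')-Q(a).$$

An estimator is any measurable, possibly randomized, rule that returns an additive function, not necessarily in $\mathcal A$. Constants $c,C>0$ may depend on $s,d,N,L$, but never on the field or the rectangle. We write $L_0$ for a sufficiently large constant that depends only on $s$.

### 2.2 Minimax Regret

Let $V_k$ be the space of complex functions on $[0,1]$ that are polynomials of degree less than $s$ on each of $k$ equal cells. Let $\Pi_k(\mathbf x,\mathbf x')$ be the kernel of the orthogonal projection onto $V_k^{\otimes d}$. Given resolutions $k(\omega)=k(-\omega)$, define

$$\hat\Psi_{\omega,k}(\mathbf x)=\frac1n\sum_{\mathbf i\in I_{\mathbf n}}e^{\mathrm i\omega Y_{\mathbf i}}\Pi_k(\mathbf x,\mathbf X_{\mathbf i}),\qquad 
\hat p(\mathbf x,y)=\frac1{2\pi}\int_{|\omega|\le L\log n}e^{-\mathrm i\omega y}\hat\Psi_{\omega,k(\omega)}(\mathbf x)\,d\omega. \tag{2.1}$$

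**Theorem 2.1 (Minimax Regret).** *Let $d\ge4$ and $L\ge L_0$. Then*

$$c\,n^{-s/(2s+1)}\le\inf_{\hat a}\sup_{\mathcal G}\mathbb E R(\hat a)\le\inf_{\hat a}\sup_{\mathcal P}\mathbb E R(\hat a)\le C\,n^{-s/(2s+1)}.$$

*The upper bound holds for all $d$ and $L$. It is attained by maximizing $\hat Q(a)=\int\hat p(\mathbf x,a(\mathbf x))\,d\mathbf x$ over $\mathcal A$ to within $1/n$, with $k(\omega)=\lceil(ne^{-2|\omega|/L})^{1/(2s+1)}\rceil$.*

Theorem 2.1 shows that the exponent is free of $d$, although no smoothness is imposed on the optimal components. Misspecification still has a statistical cost. If the conditional mode $m$ belongs to $\mathcal A$, Taylor's theorem gives $R(a)\le C\|a-m\|_2^2$, so an error of order $n^{-1/4}$ yields regret $O(n^{-1/2})$. Without additivity, the best rate for $s=2$ is $n^{-2/5}$.

### 2.3 Limits of Polynomial-Time Estimation

An estimator *runs in time* $T(n)\ge n$ if a randomized Turing machine outputs the rational number $\hat a_\kappa(x)$ within $T(n)$ steps. The machine receives $\mathbf n$ and $\kappa$, reads binary digits of the data and of $x$ on demand, and uses the same random bits for all $(\kappa,x)$. Backfitting-MEM runs in polynomial time whenever its numbers of starts, iterations, grid points and digits are polynomial in $n$.

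The randomized exponential time hypothesis (rETH) states that no bounded-error randomized algorithm decides 3-SAT formulas with $\ell$ clauses in time $2^{o(\ell)}$; see Impagliazzo et al. (2001).

**Theorem 2.2 (Computational Lower Bound).** *Let $d\ge4$ and $L\ge L_0$. For an estimator $\hat a$, write $r_n=\sup_{\mathcal G}\mathbb E R(\hat a)$, with the sampling regions taken to be cubes.*

*(i) If $\hat a$ runs in polynomial time and $r_n\le Cn^{-\gamma}$ for some $\gamma>0$, then NP = RP.*

*(ii) If $\hat a$ runs in polynomial time and $r_n\le C(\log n)^{-\gamma}$ for some $\gamma>s+1/2$, then rETH is false.*

*(iii) If $\hat a$ runs in time $\exp(O(n^{\upsilon}))$ for some $\upsilon>0$, and $r_n\le Cn^{-\gamma}$ for some $\gamma>\upsilon(s+1/2)$, then rETH is false.*

An estimator within expected $L^1$ distance $r$ of a maximizer has expected regret $O(r)$. Theorem 2.2 therefore also restricts uniform convergence of the fitted function. For $s=2$, part (iii) shows under rETH that the minimax rate cannot be reached in time $\exp(n^\upsilon)$ with $\upsilon<4/25$.

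The proof uses a regression function for which three equally spaced constants $-\tau,0,\tau$ are all optimal additive fits. Every function $\tau\{\xi(x_1)+\xi'(x_2)\}/2$ with $\xi,\xi'=\pm1$ is then optimal too. A small smooth perturbation breaks these ties according to a prescribed bilinear form in $\xi$ and $\xi'$. The main work is to show that no other additive function does appreciably better.

### 2.4 Multi-Start Backfitting

We now show that the exponent $s+1/2$ is sharp. The algorithm performs one backfitting sweep from each of many starts and keeps the best result. Its starts are sparse signed measures on $\mathcal D=[0,1]\times[-L,L]$.

For signed measures $\pi_1,\dots,\pi_d$ on $\mathcal D$, put

$$F(\pi_1,\dots,\pi_d)=\int p(\mathbf x,t_1+\dots+t_d)\prod_{\kappa=1}^d\pi_\kappa(dx_\kappa,dt_\kappa).$$

If $[a_\kappa]$ denotes the law of $(U,a_\kappa(U))$ for uniform $U$, then $Q(a)=F([a_1],\dots,[a_d])$. Define $\hat F$ in the same way from (2.1), taking $k(\omega)\equiv k_0$, the power of two in $[n^{1/(8d)},2n^{1/(8d)})$.

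Fix a rational $\epsilon\in(0,1)$ and a large constant $C_0$. Let $k$ be an integer of order $(\log n)^{1/(1+2\epsilon)}$, and let $\eta=k^{-s-3}$. A function $b$ on the grid $\{0,\eta,\dots,1-\eta\}$ is identified with its step function extension. We write $\langle b\rangle$ for the uniform law on the grid points $(x,b(x))$.

**Algorithm 1: Multi-Start Backfitting**

**Step-1-Starts.** List all tuples $(\nu_2,\dots,\nu_d)$ of signed measures on $\mathcal D$ such that each has at most $C_0k^{1+\epsilon}$ atoms and total variation at most $C_0$, with all coordinates and weights in $\eta\mathbb Z$.

**Step-2-Sweep.** For each start, for $\kappa=1,\dots,d$ in turn, and for each grid point $x$, set

$$b_\kappa(x)\in\arg\max_{t\in\eta\mathbb Z\cap[-L,L]}\hat F\big(\langle b_1\rangle,\dots,\langle b_{\kappa-1}\rangle,\delta_{(x,t)},\nu_{\kappa+1},\dots,\nu_d\big).$$

**Step-3-Selection.** Return the function $\sum_\kappa b_\kappa$ with the largest value of $\hat F(\langle b_1\rangle,\dots,\langle b_d\rangle)$.

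**Theorem 2.3 (Attainability).** *For all $d$ and $L$ and every $\gamma<s+1/2$, there are $\epsilon$ and $C_0$ for which Algorithm 1 runs in deterministic polynomial time and*

$$\sup_{\mathcal P}\mathbb E R(\hat a)\le C_\gamma(\log n)^{-\gamma}.$$

Thus multiple starts followed by comparison of objective values, two of the heuristics suggested by Wang and Yao, achieve the optimal exponent under rETH when the starts are chosen suitably.

## 3. Concluding Remarks

Without exact additivity, the optimal additive modal approximation can still be learned at a dimension-free polynomial rate over $\mathcal P$. For $d\ge4$ and $L\ge L_0$, under rETH, efficient estimators achieve only logarithmic rates. These are worst-case statements. The constant $L_0$ is large, the hard models have many nearly tied maximizers, and Algorithm 1 is not intended for practical use. The results do not conflict with the oracle theorems for additive models.

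For $d=2,3$, the lower bounds remain valid over $\mathcal P$. It suffices to withhold the extra covariates in our construction, since its comparison functions use only $x_1$ and $x_2$. The resulting conditional densities are multimodal, however. We do not determine the rates over $\mathcal G$ for $d=2,3$, or the behavior at $\gamma=s+1/2$.

## 4. Technical Proofs

Lemmas 1–3 construct the hard models, and Lemma 4 controls the estimator (2.1). The constants in Lemmas 1–3 are absolute. In particular, they do not depend on the integer $q$ introduced below.

Let $\sigma(u)=e^{-1/u}/(e^{-1/u}+e^{-1/(1-u)})$ on $(0,1)$, with $\sigma=0$ to the left and $\sigma=1$ to the right of that interval.

**Lemma 1.** *There exist an integer $D>20$, a number $\tau\in(D-1,D+1)$, a constant $c_0>0$, and a smooth 1-periodic function $M_0$ vanishing near the integers, with the following property. The function $G(t)=\int_0^1\phi(t-M_0(z))\,dz$ equals its maximum $G^*$ on $\mathcal T=\{-\tau,0,\tau\}$, and*

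$$G^*-G(t)\ge c_0\varrho(t)^2,\qquad\text{where }\varrho(t)=\min\{1,\operatorname{dist}(t,\mathcal T)\}.$$

*Proof.* For $w\in[0.32,0.35]$, put

$$b(z)=\sigma(1+D(z-0.1))\,\sigma(1+D(0.1+w-z)),\qquad M_0(z)=D\{b(z)-b(z-1/2)\},\quad z\in[0,1].$$

Under uniform $z$, the law of $M_0$ is symmetric. It is within $4/D$ in total variation of the law with masses $w,1-2w,w$ at $-D,0,D$. Hence $G$ and its first two derivatives are uniformly within $O(1/D)$ of those of

$$w\phi(t+D)+(1-2w)\phi(t)+w\phi(t-D).$$

All three weights lie in $[0.30,0.36]$. Also $\phi''<0$ on $[-0.9,0.9]$ and $0.36\,\phi(0.9)<0.30\,\phi(0)$. So for large $D$, uniformly in $w$, we have $G''\le-c$ on the intervals $[lD-0.9,lD+0.9]$, $l=-1,0,1$, and $G\le\min_lG(lD)-c$ outside their interiors.

The maximum of $G$ on the central interval minus its maximum on the right interval is continuous in $w$. For large $D$, it is positive at $w=0.32$ and negative at $w=0.35$. Choose $w$ at which it vanishes. Since $G$ is even, the lemma follows. □

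Three distinct translates of $\phi'$ are linearly independent on every interval, so their Gram matrix under the law of $M_0$ is nonsingular. We can therefore choose $\chi(y)=\sum_{t\in\mathcal T}c_t\phi'(t-y)$ such that

$$H(t):=-\int_0^1\phi'(t-M_0(z))\,\chi(M_0(z))\,dz\quad\text{satisfies}\quad H(t)=-\cos(\pi t/\tau)\ \text{ for }t\in\mathcal T. \tag{4.1}$$

For an integer $q\ge1$, define a 1-periodic function by $M(z)=M_0(2^jqz)$ on $[(j-1)/q,j/q]$, $j=1,\dots,q$. It is smooth and has the same law as $M_0$, so it yields the same $G$ and $H$. Put $\theta=q^{-1/2}$.

**Lemma 2.** *For every Lipschitz $f:\mathbb R\to\mathbb C$ and every integer $l\ne0$,*

$$\Big|\int_0^1f(M(z))e^{-2\pi\mathrm ilz}dz\Big|\le C\theta\operatorname{Lip}(f).$$

*Proof.* Let $f_0$ be $f\circ M_0$ minus its mean. Its supremum norm and Lipschitz constant are at most $\lambda=C\operatorname{Lip}(f)$. Set $v_j(u)=f_0(2^ju)$. For $j\le j'$, on each dyadic interval of length $2^{-j'}$, the function $v_{j'}$ has mean zero and $v_j$ oscillates by at most $\lambda2^{j-j'}$. Thus $|\langle v_j,v_{j'}\rangle|\le\lambda^22^{-|j-j'|}$ in $L^2[0,1]$.

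Substituting $z=(j-1+u)/q$, the integral in the lemma becomes

$$\int_0^1e^{-2\pi\mathrm ilu/q}\,\frac1q\sum_{j=1}^qe^{-2\pi\mathrm il(j-1)/q}\,v_j(u)\,du.$$

By the Cauchy–Schwarz inequality, its modulus is at most $\lambda(3/q)^{1/2}$. □

For measurable $B:[0,1]^2\to[-1,1]$ and $0<\alpha\le1$, consider the model with uniform covariates, standard Gaussian errors and

$$m(\mathbf x)=M(z)+\alpha B(x_1,x_2)\chi(M(z)),\qquad z=x_1+x_2+x_3+x_4. \tag{4.2}$$

Define

$$\mathcal J_B(\xi)=\int_0^1\Big|\int_0^1B(x_1,x_2)\xi(x_1)\,dx_1\Big|\,dx_2,$$

and let $\mathcal J_B^*$ be its supremum over functions $\xi$ with values $\pm1$. Separating real and imaginary parts and using convexity gives $\mathcal J_B(f)\le2\mathcal J_B^*$ for complex $f$ with $|f|\le1$.

For additive $a$ and $v\in[0,1]$, define a sign function by

$$\xi_{a,v}(x)=\begin{cases}-1,&D/2\le|a_1(x)-a_1(v)|\le3D/2,\\ \ \ 1,&\text{otherwise.}\end{cases}$$

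**Lemma 3.** *There is an absolute constant $C_1$ such that, if $C_1\theta\le1$ and $L\ge D$, every measurable additive function $a$ satisfies, in model (4.2),*

$$R(a)\ge\alpha\Big\{(1-C_1\theta)\mathcal J_B^*-\int_0^1\mathcal J_B(\xi_{a,v})\,dv\Big\}-C_1\alpha^2 .$$

*Proof.* We first bound $Q(a)$ from above. Conditioning on $x_5,\dots,x_d$ and absorbing their components in $a_4$, we may assume $d=4$. Let $\mathbf X,\mathbf X'$ be independent and uniform, and set

$$S=a(\mathbf X),\qquad Z=X_1+\dots+X_4,\qquad\Lambda=\mathbb E\varrho(S)^2.$$

Write $B$ for $B(X_1,X_2)$. Taylor's theorem gives

$$Q(a)=I_0+\alpha I_1+O(\alpha^2),\qquad I_0=\mathbb E\phi(S-M(Z)),\quad I_1=-\mathbb E\big[B\,\phi'(S-M(Z))\chi(M(Z))\big]. \tag{4.3}$$

Let $\rho_\omega$ and $\tilde\rho_\omega$ be the periodic functions $e^{-\mathrm i\omega M}$ and $-\mathrm i\omega e^{-\mathrm i\omega M}\chi(M)$, each with its mean removed. By Fourier inversion,

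$$\begin{aligned}
I_0&=\mathbb EG(S)+\frac1{2\pi}\int e^{-\omega^2/2}\,\mathbb E[\rho_\omega(Z)e^{\mathrm i\omega S}]\,d\omega,\\
I_1&=\mathbb E[BH(S)]+\frac1{2\pi}\int e^{-\omega^2/2}\,\mathbb E[B\tilde\rho_\omega(Z)e^{\mathrm i\omega S}]\,d\omega.
\end{aligned}\tag{4.4}$$

By Lemma 2, all Fourier coefficients of $\rho_\omega$ and $\tilde\rho_\omega$ have modulus at most $C\theta(1+\omega^2)$. Parseval's identity then gives, for all $y$ and all $f,f'\in L^2[0,1]$,

$$\Big|\iint\rho_\omega(y+u+v)f(u)f'(v)\,du\,dv\Big|\le C\theta(1+\omega^2)\|f\|_2\|f'\|_2. \tag{4.5}$$

*Step 1: three components cannot vary together.* Put $u_\kappa=\min\{1,|a_\kappa(X_\kappa)-a_\kappa(X'_\kappa)|\}$. Fix three distinct indices $j,l,r$. Replacing $X_\kappa$ by $X_\kappa'$ for each subset of these indices produces eight sums, each distributed as $S$.

Four of these sums form a nondecreasing chain whose successive gaps are the three numbers $|a_\kappa(X_\kappa)-a_\kappa(X_\kappa')|$. Two members of the chain share a nearest point of $\mathcal T$, so one of them has $\varrho\ge\min(u_j,u_l,u_r)/2$. Consequently,

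$$\mathbb E\min(u_j,u_l,u_r)^2\le32\Lambda. \tag{4.6}$$

*Step 2: the term $I_0$.* Let $f_\kappa=e^{\mathrm i\omega a_\kappa}$. Since $\rho_\omega(Z)$ integrates to zero in each coordinate of $\mathbf X$,

$$\mathbb E[\rho_\omega(Z)e^{\mathrm i\omega S}]=\mathbb E\Big[\rho_\omega(Z)\prod_{\kappa=1}^4\{f_\kappa(X_\kappa)-f_\kappa(X_\kappa')\}\Big].$$

The $\kappa$th factor of the product has modulus at most $\min\{2,(2+|\omega|)u_\kappa\}$. Rank the $u_\kappa$, breaking ties by index, and split the expectation into six parts according to which two rank highest.

Consider the part in which these are $u_1$ and $u_2$; the others are treated identically. Given $\mathbf X',X_1,X_2$, this event is a product set in $(X_3,X_4)$ on which $u_3,u_4\le\min(u_1,u_2)$. Apply (4.5) to the third and fourth factors restricted to that set, and use $2\|f\|_2\|f'\|_2\le\|f\|_2^2+\|f'\|_2^2$. The part is bounded by

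$$C\theta(1+\omega^2)^2\,\mathbb E\big[\min(u_1,u_2,u_3)^2+\min(u_1,u_2,u_4)^2\big].$$

By (4.4), (4.6) and Lemma 1, provided $C_1$ is large enough,

$$I_0\le G^*-c_0\Lambda+C\theta\Lambda\le G^*-c_0\Lambda/2. \tag{4.7}$$

*Step 3: the term $I_1$.* Expand the smooth function $\tilde\rho_\omega$ in its Fourier series, with coefficients $\tilde\rho_{\omega,l}$, and write $e_l(x)=e^{2\pi\mathrm ilx}$. Then

$$\mathbb E[B\tilde\rho_\omega(Z)e^{\mathrm i\omega S}]=\sum_l\tilde\rho_{\omega,l}\;\mathbb E\big[B\,(f_1e_l)(X_1)(f_2e_l)(X_2)\big]\int f_3e_l\int f_4e_l .$$

Each expectation on the right has modulus at most $2\mathcal J_B^*$, and $\sum_l|\int f_3e_l|\,|\int f_4e_l|\le1$. The second integral in (4.4) is therefore at most $C\theta\mathcal J_B^*$.

Since $H$ is bounded and Lipschitz, (4.1) gives $|H(t)+\cos(\pi t/\tau)|\le C\varrho(t)$. With $f=e^{\mathrm i\pi a_1/\tau}$, it follows that

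$$\mathbb E[BH(S)]\le|\mathbb E[Be^{\mathrm i\pi S/\tau}]|+C\Lambda^{1/2}\le\mathcal J_B(f)+C\Lambda^{1/2}.$$

Let $S'$ be $S$ with $X_1$ replaced by $X_1'$. We claim that

$$\big|f(X_1)\overline{f(X_1')}-\xi_{a,X_1'}(X_1)\big|\le2\{\varrho(S)+\varrho(S')\}.$$

This is immediate if $\varrho(S)=1$ or $\varrho(S')=1$. Otherwise $a_1(X_1)-a_1(X_1')=S-S'=l\tau+r$, with an integer $|l|\le2$ and $|r|\le\varrho(S)+\varrho(S')<2$. In that case $\xi_{a,X_1'}(X_1)=(-1)^l$, and the left side is at most $\pi|r|/\tau$. This proves the claim.

Multiplying $f$ by a unimodular constant leaves $\mathcal J_B(f)$ unchanged. Averaging over $X_1'$ thus gives $\mathcal J_B(f)\le\int\mathcal J_B(\xi_{a,v})\,dv+4\Lambda^{1/2}$. Hence

$$I_1\le\int_0^1\mathcal J_B(\xi_{a,v})\,dv+C\theta\mathcal J_B^*+C\Lambda^{1/2}. \tag{4.8}$$

*Step 4: comparison.* Combine (4.3), (4.7) and (4.8), using $C\alpha\Lambda^{1/2}-c_0\Lambda/2\le C'\alpha^2$, to obtain

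$$Q(a)\le G^*+\alpha\Big\{\int_0^1\mathcal J_B(\xi_{a,v})\,dv+C\theta\mathcal J_B^*\Big\}+C\alpha^2.$$

For sign functions $\xi,\xi'$, the function $a'=\tau\{\xi(x_1)+\xi'(x_2)\}/2$ belongs to $\mathcal A$, takes values in $\mathcal T$, and satisfies $H(a')=\xi\xi'$. Moreover, $Z$ modulo one is uniform and independent of $(X_1,X_2)$. So (4.3) gives $Q(a')=G^*+\alpha\mathbb E[B\xi\xi']+O(\alpha^2)$. Therefore $\sup_{\mathcal A}Q\ge G^*+\alpha\mathcal J_B^*-C\alpha^2$, and subtraction completes the proof. □

We now specialize Lemma 3 to matrices. Fix $q$ so that $C_1\theta\le\delta/2$, where $\delta\in(0,1/8]$ is the absolute constant specified in Subsection 4-2. Let $\psi(u)=\sigma(2u)\sigma(2-2u)$. This function is supported in $[0,1]$, is bounded by one, and has integral $1/2$.

For $A\in[-1,1]^{k\times K}$, let $m_A$ be the function (4.2) with

$$B(x_1,x_2)=\sum_{j,l}A_{jl}\,\psi(kx_1-j+1)\,\psi(Kx_2-l+1),\qquad\alpha=\max(k,K)^{-s}.$$

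The norm $\|m_A\|_s$ is bounded by a constant depending only on $s$. Since $\Psi_\omega=e^{\mathrm i\omega m_A-\omega^2/2}$, all these models belong to $\mathcal G$ once $L\ge L_0$.

For $\boldsymbol\xi\in[-1,1]^k$, put $J_A(\boldsymbol\xi)=(kK)^{-1}\sum_l|\sum_jA_{jl}\xi_j|$, and let $J_A^*$ be its maximum, which is attained at a sign vector. Direct integration gives

$$\mathcal J_B(\xi)=\tfrac14J_A(\bar{\boldsymbol\xi}),\qquad\bar\xi_j=\int_0^12\psi(r)\,\xi\Big(\frac{j-1+r}{k}\Big)dr,$$

so $\mathcal J_B^*=J_A^*/4$.

Given an estimator $\hat a$, draw independently a uniform variable $V$ and a variable $W$ with density $2\psi$. Define a sign vector by $\hat\xi_j=\xi_{\hat a,V}((j-1+W)/k)$. Lemma 3 and Jensen's inequality yield, in the model $m_A$,

$$\frac4\alpha\,\mathbb ER(\hat a)\ge(1-\delta/2)J_A^*-\mathbb EJ_A(\hat{\boldsymbol\xi})-4C_1\alpha. \tag{4.9}$$

For the upper bounds we use the cut norm

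$$\|\Phi\|_\square=\sup\Big|\int\Phi(\mathbf x)\prod_\kappa f_\kappa(x_\kappa)\,d\mathbf x\Big|,$$

where the supremum is over complex functions with $|f_\kappa|\le1$.

**Lemma 4.** *Under C2, for all $\omega$ and $k\le2n^{1/3}$, the function $\Phi=\hat\Psi_{\omega,k}-\mathbb E\hat\Psi_{\omega,k}$ satisfies*

$$\mathbb E\|\Phi\|_\infty\le Ck^{2d}n^{-1/2},\qquad\mathbb E\|\Phi\|_\square\le C(k/n)^{1/2}.$$

*Proof.* The pairwise mixing coefficients are summable over $\mathbb Z^N$. Hence, for $|f|\le1$ and finite $E$,

$$\operatorname{Var}\Big(\sum_{\mathbf i\in E}f(Y_{\mathbf i},\mathbf X_{\mathbf i})\Big)\le C|E|. \tag{4.10}$$

The space $V_k^{\otimes d}$ has an orthonormal basis of $(sk)^d$ functions bounded by $Ck^{d/2}$. Applying (4.10) to each coefficient proves the first bound.

The projection onto $V_k$ is bounded in supremum norm uniformly in $k$. So $\|\Phi\|_\square$ is at most a constant times the norm of the multilinear form

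$$\Gamma(v_1,\dots,v_d)=\frac1n\sum_{\mathbf i\in I_{\mathbf n}}\Big\{e^{\mathrm i\omega Y_{\mathbf i}}\prod_\kappa v_\kappa(X_{\mathbf i\kappa})-\mathbb E\Big[e^{\mathrm i\omega Y_{\mathbf i}}\prod_\kappa v_\kappa(X_{\mathbf i\kappa})\Big]\Big\}$$

on $(V_k,\|\cdot\|_\infty)^d$. The unit ball of $V_k$ has a $1/(2d)$-net with at most $(1+4d)^{2sk}$ points. By multilinearity, the norm of $\Gamma$ is at most twice the maximum of $|\Gamma|$ over the product net, which has at most $e^{Ck}$ points.

Partition $\mathbb Z^N$ into cubes of side $b=\lceil n^{1/(3N)}\rceil$, and intersect them with $I_{\mathbf n}$. Sort the blocks into $2^N$ classes by the parities of their positions. Blocks in one class are at distance at least $b$.

Berbee's (1979) coupling states that random vectors $Z_1,Z_2,\dots$ admit independent copies $Z_j^*$ such that $P(Z_j^*\ne Z_j)$ is at most the $\beta$-coefficient between $Z_j$ and its predecessors. Apply it within each class. By C2, each block changes with probability at most $Lb^{-3N/2}\le Ln^{-1/2}$, so the expected maximum changes by $O(n^{-1/2})$.

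The resulting independent block sums are bounded by $2b^N$, and their total variance is $O(n)$ by (4.10). Bernstein's inequality and a union bound show that each class contributes at most $C(\sqrt{nk}+b^Nk)/n\le C(k/n)^{1/2}$. □

### 4-1 Proof of Theorem 2.1

*Upper bound.* Polynomial approximation and C1 give

$$\|\mathbb E\hat\Psi_{\omega,k}-\Psi_\omega\|_\infty\le Ce^{-|\omega|/L}k^{-s}. \tag{4.11}$$

For additive $a$, the function $e^{-\mathrm i\omega a(\mathbf x)}$ is a product of unimodular functions of single coordinates. Fourier inversion, Lemma 4 and the choice of $k(\omega)$ therefore give

$$\begin{aligned}
\mathbb E\sup_{a}|\hat Q(a)-Q(a)|&\le C\int_{|\omega|\le L\log n}\Big\{e^{-|\omega|/L}k(\omega)^{-s}+\sqrt{k(\omega)/n}\Big\}d\omega+\frac Cn\\
&\le Cn^{-s/(2s+1)}\int e^{-|\omega|/\{L(2s+1)\}}d\omega+Cn^{-1/2}\log n\\
&\le Cn^{-s/(2s+1)}.
\end{aligned}$$

A $1/n$-maximizer of $\hat Q$ can be chosen measurably from the countable set of members of $\mathcal A$ whose components are rational step functions. Its regret is at most $2\sup|\hat Q-Q|+1/n$.

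*Lower bound.* Take $K=1$, and let the column $A$ be uniform on $\{-1,1\}^k$. Then $J_A^*=1$ and $J_A(\hat{\boldsymbol\xi})=|A^T\hat{\boldsymbol\xi}|/k$.

Compare the joint law of $A$, the data and the auxiliary randomness with the law under which the regression function is $M(z)$. The Kullback–Leibler divergence is at most $Cn\alpha^2$. Under the second law, $\hat{\boldsymbol\xi}$ is independent of $A$, so $\mathbb E\exp(t|A^T\hat{\boldsymbol\xi}|)\le2e^{t^2k/2}$. The variational formula for the divergence, optimized over $t>0$, gives under the first law

$$\mathbb EJ_A(\hat{\boldsymbol\xi})\le\{2(Cn\alpha^2+\log2)/k\}^{1/2}.$$

Take $k=\lceil C_2n^{1/(2s+1)}\rceil$, with $C_2$ so large that both this bound and $4C_1\alpha$ are at most $1/8$. Averaging (4.9) over $A$ yields $\sup_{\mathcal G}\mathbb ER(\hat a)\ge\alpha/16\ge cn^{-s/(2s+1)}$. □

### 4-2 Proof of Theorem 2.2

We use the following consequence of the quasi-linear PCP theorem; see Fotakis et al. (2015, Theorem 6.1 and its proof).

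> There are constants $0\le\lambda_2<\lambda_1\le1$ and a polynomial-time map from 3-SAT formulas with $\ell$ clauses to 5-regular graphs with $k\le\ell^{1+o(1)}$ vertices, with the following property. If the formula is satisfiable, some cut contains at least a fraction $\lambda_1$ of the edges. Otherwise, every cut contains at most a fraction $\lambda_2$.

We may take $\lambda_2$ rational. Fix a rational $\delta>0$ with $8\delta\le\sqrt{\lambda_1}-\sqrt{\lambda_2}$. Small graphs can be solved directly, so assume that $k$ is large.

*Step 1: encoding the graph.* Let $\nabla$ be its oriented $k\times(5k/2)$ incidence matrix. Let $\Sigma$ be a $(5k/2)\times K$ matrix of independent uniform signs, where $K=\lceil13k/\delta^2\rceil$. Set $A=\nabla\Sigma/5\in[-1,1]^{k\times K}$.

Suppose that the sign vector $\boldsymbol\xi$ cuts a fraction $\lambda(\boldsymbol\xi)$ of the edges. Each entry of $\boldsymbol\xi^TA$ is then $2/5$ times a sum of $5k\lambda(\boldsymbol\xi)/2$ independent signs. A sum of $j$ such signs has expected modulus $(2j/\pi)^{1/2}+O(1)$. Hence, uniformly in $\boldsymbol\xi$,

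$$\mathbb EJ_A(\boldsymbol\xi)=\zeta_k\{\sqrt{\lambda(\boldsymbol\xi)}+o(1)\},\qquad\zeta_k=2(5\pi k)^{-1/2}.$$

Changing one entry of $\Sigma$ changes $J_A(\boldsymbol\xi)$ by at most $4/(5kK)$. By the bounded differences inequality, a deviation from the mean exceeding $\delta\zeta_k/2$ has probability at most $2\exp\{-\delta^2K/(4\pi)\}\le2e^{-k}$. With probability $1-o(1)$, therefore,

$$\big|J_A(\boldsymbol\xi)/\zeta_k-\sqrt{\lambda(\boldsymbol\xi)}\big|\le\delta\qquad\text{for all }\boldsymbol\xi\in\{-1,1\}^k. \tag{4.12}$$

*Step 2: recovering a cut.* Fix $A$ satisfying (4.12), and suppose that $n=n(k)$ is chosen so that

$$r_n\le o(k^{-s-1/2}). \tag{4.13}$$

Here $\alpha=K^{-s}\asymp k^{-s}=o(\zeta_k)$ and $J_A^*\le2\zeta_k$. Thus (4.9) gives $\mathbb E[J_A^*-J_A(\hat{\boldsymbol\xi})]\le2\delta\zeta_k$ for large $k$. The difference is nonnegative, so it is at most $4\delta\zeta_k$ with probability at least $1/2$. On that event, if the formula is satisfiable, (4.12) implies

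$$\sqrt{\lambda(\hat{\boldsymbol\xi})}\ge\sqrt{\lambda_1}-6\delta>\sqrt{\lambda_2}.$$

We accept the formula when the cut $\hat{\boldsymbol\xi}$ contains more than a fraction $\lambda_2$ of the edges. An unsatisfiable formula is never accepted.

*Step 3: finite precision.* The function $m_A$ is an elementary expression in $A$, $\mathbf x$, the fixed integers $D,q$, and four fixed real numbers, namely $w$ and the $c_t$. It is Lipschitz in $\mathbf x$ and in those four numbers, uniformly in $A$.

Run the procedure for each of the $O(n^4)$ points of a grid of mesh $1/n$ in a fixed box containing the four numbers, and accept if any run does. For the nearest grid point, evaluation with $O(\log n)$ digits gives a function within $C/n$ of $m_A$. The laws of the two samples then have Kullback–Leibler divergence $O(1/n)$.

The estimator reads at most $T(n)$ digits. That many digits of uniform and normal variables can be generated in time polynomial in $T(n)$, with negligible total variation error. Drawing $W$ uniformly reduces the success probability by at most a factor of two, because $2\psi\le2$. Finally, computing $\hat{\boldsymbol\xi}$ needs only $k+1$ evaluations of $\hat a_1$.

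The whole procedure takes time polynomial in $k$ and $T(n)$. It accepts a satisfiable formula with probability at least $1/4-o(1)$, which can be amplified by repetition.

*Step 4: choosing $n$.* We take $n$ to be an $N$th power, which costs at most a constant factor. Each of the following choices ensures (4.13).

For (i), take $n\asymp k^{(s+1)/\gamma}$. The procedure runs in polynomial time, so NP = RP.

For (ii), choose $\mu<1$ with $\mu\gamma>s+1/2$, and take $\log n\asymp k^\mu$. For (iii), choose $\mu<1$ with $\mu\gamma/\upsilon>s+1/2$, and take $n\asymp k^{\mu/\upsilon}$. In both cases the running time is $\exp(O(k^\mu))=2^{o(\ell)}$, which contradicts rETH. □

### 4-3 Proof of Theorem 2.3

Constants in this proof may also depend on $\epsilon$. By Lemma 4 and (4.11), the estimator (2.1) with resolution $k_0$ satisfies

$$\mathbb E\|\hat p-p\|_\infty\le C\big(k_0^{-s}+k_0^{2d}n^{-1/2}\log n\big)\le Cn^{-1/(8d)}. \tag{4.14}$$

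Fix $a^*\in\mathcal A$ with $R(a^*)\le k^{-s-1}$. We show that some start imitates $a^*$.

*Step 1: a sparse quadrature rule.* Let $\mathcal I$ be tensor-product piecewise Lagrange interpolation on $\mathcal D$. In $x$, use degree $s-1$ on $k$ equal cells. In $t$, use degree $r-1$ on $\lceil k^\epsilon\rceil$ equal cells, where $r=\lceil s/\epsilon\rceil$. The operator has $O(k^{1+\epsilon})$ nodes, is uniformly bounded in supremum norm, and satisfies

$$\|f-\mathcal If\|_\infty\le Ck^{-s}\big(\|\partial_x^sf\|_\infty+\|\partial_t^rf\|_\infty\big).$$

For each $\kappa\ge2$, independently, draw $k$ independent points $Z_1,\dots,Z_k$ from $[a_\kappa^*]$. Define $\nu_\kappa$ by

$$\int f\,d\nu_\kappa=\int\mathcal If\,d[a^*_\kappa]+\frac1k\sum_{j=1}^k(f-\mathcal If)(Z_j).$$

For $C_0$ large, this signed measure has at most $C_0k^{1+\epsilon}$ atoms and total variation at most $C_0$. Its error is a centered sample mean, so

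$$\mathbb E\Big|\int f\,d(\nu_\kappa-[a_\kappa^*])\Big|\le k^{-1/2}\|f-\mathcal If\|_\infty. \tag{4.15}$$

Writing $\mathbf x_{-\kappa}$ for the other coordinates, set

$$E_\kappa(\mathbf x_{-\kappa})=\sup_{|y|\le dL}\Big|\int p(\mathbf x,t+y)\,(\nu_\kappa-[a^*_\kappa])(dx_\kappa,dt)\Big|.$$

Bound the supremum by the modulus at $y=0$ plus the integral of the modulus of the $y$-derivative. Applying (4.15) to $p$ and $\partial_yp$ gives $\mathbb EE_\kappa(\mathbf x_{-\kappa})\le Ck^{-s-1/2}$ for every $\mathbf x_{-\kappa}$.

*Step 2: uniform replacement.* Define

$$\Delta=\sum_{l=2}^d\int E_l(\mathbf x_{-l})\prod_{j<l}dx_j\prod_{j>l}|\nu_j|(dx_j,dt_j).$$

The $\nu_j$ are independent and have bounded total variation, so $\mathbb E\Delta\le Ck^{-s-1/2}$. Fix a realization with $\Delta\le Ck^{-s-1/2}$.

Let $b_1,\dots,b_\kappa$ be any components bounded by $L$. Replace $\nu_l$ by $[a_l^*]$ in the order $l=\kappa+1,\dots,d$. At each replacement, all earlier arguments have uniform first marginals. Hence

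$$\big|F([b_1],\dots,[b_\kappa],\nu_{\kappa+1},\dots,\nu_d)-F([b_1],\dots,[b_\kappa],[a^*_{\kappa+1}],\dots,[a^*_d])\big|\le\Delta. \tag{4.16}$$

*Step 3: the sweep.* Round the coordinates and weights of the $\nu_\kappa$ toward zero to multiples of $\eta$. This produces one of the listed starts. Let $b_1,\dots,b_d$ be its output.

Since $p$ is bounded and Lipschitz, the errors due to this rounding, to the grids, and to replacing $p$ by $\hat p$ computed to accuracy $O(1/n)$ total at most

$$\Delta'=C\big(k^{-s-1}+\|\hat p-p\|_\infty+n^{-1}\big)$$

in every objective evaluation. Thus, for every $x$, the value $b_\kappa(x)$ maximizes

$$t\mapsto F([b_1],\dots,[b_{\kappa-1}],\delta_{(x,t)},\nu_{\kappa+1},\dots,\nu_d)$$

over $[-L,L]$ to within $2\Delta'$. Compare it with $t=a_\kappa^*(x)$, integrate over $x$, and apply (4.16) twice:

$$Q\Big(\sum_{j\le\kappa}b_j+\sum_{j>\kappa}a_j^*\Big)\ge Q\Big(\sum_{j<\kappa}b_j+\sum_{j\ge\kappa}a_j^*\Big)-2\Delta-2\Delta'.$$

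Sum these inequalities over $\kappa$. The selection step loses at most a further $2\Delta'$, so (4.14) gives

$$\mathbb ER(\hat a)\le C\big(k^{-s-1/2}+n^{-1/(8d)}\big)\le C(\log n)^{-(s+1/2)/(1+2\epsilon)}.$$

For small $\epsilon$, the last exponent $(s+1/2)/(1+2\epsilon)$ exceeds $\gamma$.

*Step 4: running time.* There are $\exp\{O(k^{1+\epsilon}\log k)\}=n^{o(1)}$ starts, and each uses polynomially many values of

$$\hat p(\mathbf x,y)=\frac1n\sum_{\mathbf i\in I_{\mathbf n}}\Pi_{k_0}(\mathbf x,\mathbf X_{\mathbf i})\frac{\sin\{L(\log n)(Y_{\mathbf i}-y)\}}{\pi(Y_{\mathbf i}-y)}.$$

Each value can be computed to accuracy $O(1/n)$ in polynomial time, because the cells are dyadic and terms with $|Y_{\mathbf i}|>n^2+dL$ may be dropped. □
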